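# Optimal Rates of Strict Availability Codes Built from Linear Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balaji and Kumar build binary codes with locality $r$ and strict availability $t$ from $t$ linear maps over $\mathbb F_q$, or from $t$ partitions of the coordinates. They leave open which maps and partitions are best. We give answers in three regimes.

For fixed $t\ge3$ and $r+1=2^e$, the best rate over all choices of maps is
$$1-\frac t{r+1}+\frac{c_te^{t-2}+O_t(e^{t-3})}{(r+1)^2},\qquad c_t=\frac1{(t-2)!\,\lceil\log_2(t-1)\rceil^{t-3}}.$$
For even $q\to\infty$ and $t\le q^{1/\log\log q}$, every choice of maps has redundancy $(1-o(1))t/(r+1)$. For infinitely many $q$, this fails once the exponent is multiplied by $(1+\epsilon)\log\log\log q$. Finally, when the partitions are parallel classes of lines in an affine space of even order $q$, and $t=(q^m-1)/(q-1)$, the directions of an $m$-dimensional subspace are exactly optimal.

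The upper bounds apply to these constructions, not to all codes with strict availability.

## I. Introduction

A linear $[n,k]$ code has locality $r$ and availability $t$ if each coordinate lies in $t$ parity checks of weight at most $r+1$, no two of which share another coordinate. We call $1-k/n$ the *redundancy*. Logarithms are to base 2, and $t\ge2$ throughout.

**a) Codes with Strict Availability:** Following Balaji and Kumar [1], an $(n,k,r,t)_{sa}$ code is the null space of a matrix $H$ with constant row weight $r+1$ and constant column weight $t$, in which two rows overlap in at most one position. Counting rows gives $k/n\ge1-t/(r+1)$. We call the difference between the two sides the *excess*. It equals the number of redundant rows of $H$ divided by $n$.

**b) Coset Codes:** Let $G=\mathbb F_q^N$ and $\mu<N$. Let $A_1,\dots,A_t:G\to\mathbb F_q^\mu$ be surjective linear maps whose kernels $U_i$ satisfy $U_i\cap U_j=0$ for $i\ne j$. The rows of $H$ are the indicator vectors of all cosets of all the $U_i$. The binary null space of $H$ has strict availability $t$, with $n=q^N$ and $r+1=q^{N-\mu}$. We call it a *coset code built over $\mathbb F_q$*. This is the linear instance of Construction 2 of [1], where the optimal choice of the $A_i$ is left open.

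**c) Line Codes:** If $\mu=N-1$, the checks are the affine lines in $t$ chosen directions and $r+1=q$. We then speak of a *line code*. Construction 1 of [1] gives the same codes when it uses the Latin squares of $\mathbb F_q$ and lists each block along an affine parametrization. Choosing its $t$ partitions, also left open in [1], then means choosing $t$ directions.

### A. Background

General rate bounds appear in [2] and, for strict availability, in [1]. Wang, Zhang and Liu [3] achieve rate $r/(r+t)$, an excess of order $r^{-2}$ for fixed $t$. For $t=3$, Kadhe and Calderbank [4] bound the excess of binary codes by $O(r^{-2}\log r)$, and Moorhouse [5] determined the ranks of 3-nets.

Line codes that use all directions are Euclidean geometry codes, studied as lifted codes in [6], [7]. Frank-Fischer, Guruswami and Wootters [8] showed that a particular set of about $\sqrt q$ directions in the plane gives redundancy polynomially smaller than $t/r$.

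Our upper bounds on the rate must hold for every choice of maps or directions. The bounds of [9], [10] do not apply here, since they assume affine invariance, which coset codes generally lack.

### B. Our Contributions

1. In Subsection II-B we find the largest excess of a coset code, including its leading constant, for every fixed $t\ge3$ and $r+1$ a power of two (Eq. (3)). The length and the maps are unrestricted.
2. In Subsection II-C we bound the redundancy of coset codes built over $\mathbb F_q$, $q$ even, when $t$ grows (Eq. (6)). The main step is an inequality for componentwise products of codes (Eq. (7)).
3. In Section III we find the exact optimal rate of line codes for even $q$ and $t=(q^m-1)/(q-1)$ (Eq. (8)). We also locate the availability at which their best rate falls from $1-o(1)$ to $o(1)$.
4. In Section IV we give codes that attain (3) and show that the range covered by (6) is nearly the largest possible. They also limit any improvement of the rate bound of [1] for general codes with strict availability.

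## II. Bounds on the Rate of Coset Codes

The bound of Tamo, Barg and Frolov [2] is
$$\frac kn\le\prod_{j=1}^t\Big(1+\frac1{jr}\Big)^{-1}.\tag{1}$$
By applying it to $H^T$, Balaji and Kumar [1] showed that $(n,k,r,t)_{sa}$ codes satisfy
$$\frac kn\le1-\frac t{r+1}+\frac t{r+1}\prod_{j=1}^{r+1}\Big(1+\frac1{j(t-1)}\Big)^{-1}.\tag{2}$$
For fixed $t$, (2) allows an excess of order $r^{-1-1/(t-1)}$. For growing $t$, neither bound forces redundancy greater than $O(\log(rt)/r)$.

### A. Odd $q$, and a Reduction for Even $q$

Let $K$ be an algebraic closure of the rational function field $F=\mathbb F_2(\tau)$. We compute the rank of $H$ over $K$. Its row space is the sum over $i$ of the spaces of $U_i$-invariant functions $G\to K$.

**Proposition 1.** *A coset code built over $\mathbb F_q$ with $q$ odd has rate at most $r/(r+t)$.*

*Proof.* The characters $G\to K^*$ form a basis of the functions on $G$. Those trivial on $U_i$ span the $U_i$-invariant functions. Let $Z$ count the $U_i$ on which a uniformly random character is trivial. These $t$ events have probability $1/(r+1)$ and are pairwise independent. Hence
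$$1-\frac kn=\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}=\frac t{r+t}.\qquad\blacksquare$$

Thus coset codes can beat [3] only when $q$ is even. From now on $q=2^a$.

Put $V=G\otimes_{\mathbb F_2}K$, and write $U_i$ also for its $K$-span in $V$. The dual $V^*$ is the space of additive functions $G\to K$. The exterior algebra $\Lambda(V^*)$ consists of the alternating multilinear forms on $V$ of all degrees. These forms are also symmetric, since the characteristic is two.

Let $\mathcal A(V/U)=\Lambda(U^\perp)$ be the subalgebra of forms that vanish whenever an argument lies in $U$. Define
$$\sigma=2^{-\dim V}\dim\sum_{i=1}^t\mathcal A(V/U_i).$$

**Lemma 2.** *(a) The redundancy is at least $\sigma$.*

*(b) For any subspaces $U_i$ of a $K$-space $V$, and any $z\in V$ outside all of them, passing to the quotient $V/Kz$ does not increase $\sigma$.*

*Proof.* (a) Filter the functions on $G$ by their degree in binary coordinates. The associated graded algebra is $\Lambda(V^*)$. Every product of elements of $U_i^\perp$ lies in the row space of $H$, so the leading forms of the row space include $\sum_i\Lambda(U_i^\perp)$. Passing to leading forms preserves dimension.

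(b) Let $\Sigma=\sum_i\mathcal A(V/U_i)$ and $\Sigma'=\sum_i\mathcal A(V/(U_i+Kz))\subseteq\Sigma$. Contraction with $z$ kills $\Sigma'$. It also maps $\Sigma$ onto $\Sigma'$: if $\omega\in\mathcal A(V/(U_i+Kz))$ and $\phi\in U_i^\perp$ has $\phi(z)=1$, then $\phi\wedge\omega$ contracts to $\omega$. Therefore $\dim\Sigma\ge2\dim\Sigma'$. $\blacksquare$

### B. The Optimal Rate for Fixed $t$

**Theorem 3.** *Fix $t\ge3$, and put $b=\lceil\log(t-1)\rceil$ and $c_t=1/((t-2)!\,b^{t-3})$. The largest rate of a coset code with availability $t$ and $r+1=2^e$ is*
$$1-\frac t{r+1}+\frac{c_te^{t-2}+O_t(e^{t-3})}{(r+1)^2}.\tag{3}$$

*Proof.* Construction 1 in Section IV attains (3). We prove the upper bound.

**Step 1: Reduction to $\dim V=2e$.** Write $\dim V=2e+s$. Taking the quotient by a vector outside all the spaces $U_i+U_j$ keeps the $U_i$ of dimension $e$ and keeps their pairwise intersections zero. By Lemma 2 it does not increase $\sigma$.

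While $2^s>\binom t2$, counting shows that such a vector exists over $\mathbb F_2$. We thus reach a configuration, in a space $V_0$ of dimension $2e+s$, that is defined over $\mathbb F_2$ and has $2^s\le\binom t2$. Since $F$ is infinite, we can take $s$ further quotients by vectors defined over $F$. Call the resulting space $V$ again.

The $U_i$ are now pairwise complementary. Choose coordinates over $F$ in which $V=X\oplus X$, with $X=K^e$, and
$$U_t=0\oplus X,\qquad U_i=\{(x,T_ix):x\in X\}\quad(i<t),\qquad T_1=0,\quad T_2=I.$$
The matrices $T_i$ have entries in $F$, and $T_i+T_j$ is invertible for $i\ne j$.

We claim that, for $3\le i<t$,
$$\dim\ker(T_i+\xi I)\le2s\quad\text{if $\xi\in K$ is transcendental over $\mathbb F_2$.}\tag{4}$$
Consider the pairs $(u,u')\in U_1\times U_t$ with $u+u'\in U_2$ and $u+\xi u'\in U_i$. When these conditions are read in $V$, the solutions form a copy of $\ker(T_i+\xi I)$. When they are read in $V_0$, the solutions form a subspace $E(\xi)$ of that copy, of codimension at most $2s$.

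Now $E(\xi)$ is the kernel of a fixed polynomial matrix over $\mathbb F_2$, evaluated at $\xi$. It is zero whenever $\xi$ is not an eigenvalue of $T_i$. So the polynomial matrix has full column rank, and $E(\xi)=0$ for every transcendental $\xi$. This proves (4).

**Step 2: Dependencies have low degree.** Put
$$\mathcal D_l=\mathcal A(V/U_l)\cap\sum_{i<l}\mathcal A(V/U_i).$$
These spaces are graded, and $4^e\sigma=t2^e-\sum_{l=2}^t\dim\mathcal D_l$.

A form in $\mathcal D_l$ of degree at least $l-1$ vanishes when its first $l-1$ arguments come from $U_1,\dots,U_{l-1}$ respectively. Each of these spaces maps onto $V/U_l$, so the form is zero.

Put $d=t-2$. Apart from the degree-$d$ part of $\mathcal D_t$, the spaces $\mathcal D_l$ therefore have total dimension $O_t(e^{t-3})$. It remains to bound that part by $c_te^d+O_t(e^{t-3})$. For $t=3$ its dimension is at most $e=c_3e$, so assume $t\ge4$.

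**Step 3: Dependencies of degree $d$ are balanced.** View $\omega\in\mathcal D_t$ of degree $d$ as a form on $X=V/U_t$. We show that
$$\omega(T_ix,y,\dots)=\omega(x,T_iy,\dots)\quad\text{for all $i<t$ and all arguments.}\tag{5}$$
This is trivial for $i\le2$. For $i\ge3$, put
$$p(x)=(x+T_ix,\,0)\in U_1,\qquad p'(x)=(T_ix,\,T_ix)\in U_2.$$
Then $p(x)+p'(x)\in U_i$. The bivector $p(x)\wedge p'(y)+p(y)\wedge p'(x)$ therefore vanishes modulo each of $U_1$, $U_2$ and $U_i$. Its image modulo $U_t$ is $x\wedge T_iy+y\wedge T_ix$.

Wedge this bivector with one vector from each of the other $t-4$ spaces $U_j$, $j<t$. The result is killed by every $d$-form in $\sum_{j<t}\mathcal A(V/U_j)$, and hence by $\omega$. The added vectors have arbitrary images in $X$, so (5) follows.

**Step 4: Counting balanced forms.** Let $\mathcal B$ be the space of all alternating $d$-forms on $X$ satisfying (5). Let
$$X_0=\{x\in X:\omega(x,\cdot,\dots,\cdot)=0\text{ for all }\omega\in\mathcal B\}.$$
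This subspace is defined over $F$ and is invariant under each $T_i$.

The $T_i$ commute on $X/X_0$. For $t=4$ this holds because $T_1$ and $T_2$ are scalar. For $t\ge5$ it follows from
$$\omega(T_iT_jx,y,z,\dots)=\omega(x,T_iy,T_jz,\dots)=\omega(T_jT_ix,y,z,\dots).$$

Decompose $X/X_0=\bigoplus_\lambda X_\lambda$ into joint generalized eigenspaces. Each eigenvalue tuple $\lambda=(\lambda_1,\dots,\lambda_{t-1})$ has distinct coordinates, because the $T_i+T_j$ are invertible.

If $\lambda_i\ne\lambda_i'$, then $(T_i+\lambda_iI)^e$ kills $X_\lambda$ and is bijective on $X_{\lambda'}$. By (5), a form in $\mathcal B$ vanishes when two arguments come from different summands. It is thus determined by its restrictions to the $X_\lambda$. There are two cases.

*Some $\lambda_i$ is transcendental over $\mathbb F_2$.* As a $K[T_i]$-module, $X_\lambda$ is a quotient of $X$ on which $T_i+\lambda_iI$ is nilpotent. By (4) it has a generating set of size at most $2s$. By (5), a balanced form on $X_\lambda$ is determined by its values with all arguments but one in this set. These summands contribute at most $(2s)^{d-1}e=O_t(e)$ to $\dim\mathcal B$.

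*All $\lambda_i$ are algebraic over $\mathbb F_2$.* The field they generate has at least $t-1$ elements, so $\lambda$ has at least $b$ Frobenius conjugates. The Frobenius automorphism of $\overline{\mathbb F}_2$ extends to an automorphism of $K$ fixing $F$. Conjugate summands therefore have equal dimension, and $\dim X_\lambda\le e/b$. These summands contribute at most
$$\sum_\lambda\binom{\dim X_\lambda}d\le\frac{(e/b)^{d-1}}{d!}\sum_\lambda\dim X_\lambda\le c_te^d.$$

Hence $\dim\mathcal B\le c_te^d+O_t(e)$, as required. $\blacksquare$

Step 2 is a discrete form of the classical degree bound for abelian relations of webs [11]. The commutation argument in Step 4 is Harrison's argument for the center of a form [12].

**Remark 1 (Tightness of the bound).** For coset codes with $r+1=2^e$, Theorem 3 replaces the excess $r^{-1-1/(t-1)}$ in (2) by the true order $(\log r)^{t-2}/r^2$. It also shows that no bound for all codes with strict availability can have a smaller excess than (3). The first constants are $c_3=1$, $c_4=1/4$ and $c_5=1/24$. The first agrees with the rank formula for 3-nets in [5].

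### C. A Rate Bound for Growing $t$

**Theorem 4.** *Let $q=2^a$ and $m=\lfloor a/\lceil\log t\rceil\rfloor$. Every coset code built over $\mathbb F_q$ with availability $t$ satisfies*
$$1-\frac kn\ge\frac{t^{\,1-2^{-m}}}{r+1}.\tag{6}$$

For a finite set $S$ and subspaces $P,Q\subseteq K^S$, let $PQ$ denote the span of their componentwise products. We need two lemmas. The first uses the minimal-ratio argument of Petridis [13], which Lecouvey [14] adapted to vector spaces.

**Lemma 5.** *Let $L,P,Q\subseteq K^S$ be subspaces with $PQ=K^S$, and let $\eta>0$. One can delete at most $\eta$ points of $S$ so that the restriction of $L$ to the remaining points has dimension at most $\dim(LP)\dim(LQ)/\eta$.*

*Proof.* Assume $L\ne0$, and let $y=\dim LP$ and $z=\dim LQ$ be the initial values. We delete points in rounds, always restricting all spaces to the points that remain.

Suppose that $\dim L>yz/\eta$ at the start of a round. Choose a nonzero subspace $L'\subseteq L$ minimizing $\kappa=\dim(L'P)/\dim L'$. Then $\kappa\le y/\dim L<\eta/z$.

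Let $w_1,w_2,\dots$ be a basis of $Q$, and let $Q_j$ be the span of its first $j$ vectors. Put $L''=\{f\in L':fw_j\in L'Q_{j-1}\}$. Then
$$\dim L'Q_j-\dim L'Q_{j-1}=\dim L'-\dim L''.$$
Since $L''Pw_j\subseteq L'PQ_{j-1}$, the minimality of $\kappa$ gives
$$\dim L'PQ_j-\dim L'PQ_{j-1}\le\dim L'P-\dim L''P\le\kappa(\dim L'-\dim L'').$$
Summing over $j$ yields $\dim L'PQ\le\kappa\dim L'Q$.

The left side is the size of the support of $L'$. Delete this support. This removes at most $(\eta/z)\dim L'Q$ points and lowers $\dim LQ$ by at least $\dim L'Q$. Over all rounds $\dim LQ$ falls by at most $z$, so at most $\eta$ points are deleted. $\blacksquare$

**Lemma 6.** *Let $|S|=t$. Suppose the subspaces $P_j^0,P_j^1\subseteq K^S$ satisfy $P_j^0P_j^1=K^S$ for $1\le j\le m$. Then*
$$\prod_{s\in\{0,1\}^m}\dim\big(P_1^{s_1}\cdots P_m^{s_m}\big)\ge t^{\,2^m-1}.\tag{7}$$

*Proof.* Call the left side $\Pi$, and put $\eta=t/2^m$. For a binary word $s$ of length $j\le m$, let $L_s=P_1^{s_1}\cdots P_j^{s_j}$. The empty word gives the constant functions. Define $\delta_s=\dim L_s$ for words of length $m$, and $\delta_s=\delta_{s0}\delta_{s1}/\eta$ for shorter words.

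Process the $2^m-1$ shorter words in order of decreasing length. At a word $s$ of length $j$, apply Lemma 5 to $L_s,P_{j+1}^0,P_{j+1}^1$ on the points that remain. By induction, $L_s$ then has dimension at most $\delta_s$ on the remaining points.

Fewer than $t$ points are deleted in total, so the constants still have dimension one at the end. Hence $1\le\delta_\emptyset=\Pi/\eta^{2^m-1}$, that is, $\Pi\ge(t/2^m)^{2^m-1}$.

Apply this inequality on $S^\nu$ to the $\nu$-th tensor powers of all the spaces. It gives $\Pi^\nu\ge(t^\nu/2^m)^{2^m-1}$. Take $\nu$-th roots and let $\nu\to\infty$. $\blacksquare$

*Proof of Theorem 4.* The case $m=0$ is trivial, so let $m\ge1$.

**Step 1: Choice of coordinates.** Let $W$ be the $K$-span of the $N$ coordinate functions on $G=\mathbb F_q^N$. Let $W_i\subset W$ be the span of the components of $A_i$. The $W_i$ are distinct and have dimension $\mu$.

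Since $K$ is infinite, they have a common complement. So $W$ has a basis $y_1,\dots,y_\mu,x_1,\dots,x_{N-\mu}$ in which $W_i$ is spanned by
$$w_{i,s}=y_s+\sum_uB_i(s,u)x_u,\qquad1\le s\le\mu.$$
The matrices $B_i$ are distinct. After generic changes of basis among the $y_s$ and among the $x_u$, the entries $\lambda_i=B_i(1,1)$ are distinct too.

For $f\in W$ and $0\le h<a$, write $f^{(h)}$ for the additive function $f^{2^h}$, viewed as an element of $V^*$. The $y_s^{(h)}$ and $x_u^{(h)}$ form a basis of $V^*$, and
$$w_{i,s}^{(h)}=y_s^{(h)}+\sum_uB_i(s,u)^{2^h}x_u^{(h)}\in U_i^\perp.$$

**Step 2: A block triangular matrix.** For $D\subseteq\{0,\dots,a-1\}$, let $L_D\subseteq K^t$ be spanned by the vectors
$$\Big(\prod_{h\in J}\lambda_i^{2^h}\Big)_{i=1}^t,\qquad J\subseteq D.$$
For $J\subseteq D$ and $E\subseteq\{2,\dots,\mu\}\times\{0,\dots,a-1\}$, define the following products in $\Lambda(V^*)$:
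$$\Phi_{i,D,E}=\prod_{h\in D}w_{i,1}^{(h)}\prod_{(s,h)\in E}w_{i,s}^{(h)},\qquad M_{J,D,E}=\prod_{h\in J}x_1^{(h)}\prod_{h\in D\setminus J}y_1^{(h)}\prod_{(s,h)\in E}y_s^{(h)}.$$
Each $\Phi_{i,D,E}$ lies in $\mathcal A(V/U_i)$.

The monomial $M_{J,D,E}$ can occur in $\Phi_{i,D',E'}$ only if $E\subseteq E'$. If $E=E'$, it can occur only if $D=D'$, and then its coefficient is $\prod_{h\in J}\lambda_i^{2^h}$.

The matrix of these coefficients is therefore block triangular, and its $(D,E)$ diagonal block has rank $\dim L_D$. There are $q^{\mu-1}$ sets $E$ and $q$ sets $D$. By Lemma 2,
$$1-\frac kn\ge q^{\mu-1-N}\sum_D\dim L_D=\frac{\mathbb E\dim L_D}{r+1},$$
where $D$ is uniformly random.

**Step 3: The average dimension.** Let $\ell=\lceil\log t\rceil$, and take disjoint intervals $I_1,\dots,I_m$ of length $\ell$ in $\{0,\dots,a-1\}$. If $I_j$ starts at $h$, then $L_{I_j}$ contains the powers $0,\dots,2^\ell-1$ of the vector $(\lambda_i^{2^h})_i$. This vector has distinct entries, so $L_{I_j}=K^t$.

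Apply Lemma 6 with $P_j^0=L_{D\cap I_j}$ and $P_j^1=L_{I_j\setminus D}$. For each fixed word $s$, the product in (7) equals $L_{D_s}$, where $D_s$ is a uniformly random subset of $\bigcup_jI_j$. Since $L_D$ grows with $D$, taking logarithms and expectations gives
$$\mathbb E\log\dim L_D\ge(1-2^{-m})\log t.$$
Jensen's inequality now gives (6). $\blacksquare$

**Corollary 7.** *Let $q=2^a\ge4$ and $t\le q^{1/\log\log q}$. Every coset code built over $\mathbb F_q$ with availability $t$ satisfies*
$$2^{-8/\log\log q}\,\frac t{r+1}\le1-\frac kn\le\frac t{r+1}.$$

*Proof.* Put $\alpha=\log a$. Then $\lceil\log t\rceil\le a/\alpha+1$, so $m\ge\alpha-\alpha^2/a-1\ge\alpha-3$. Hence $2^{-m}\log t\le8/\alpha$, and (6) gives the first inequality. The second counts the rows of $H$. $\blacksquare$

**Remark 2 (Tightness of the bound).** Bound (2) gives redundancy $(1-o(1))t/r$ only for $t=o(\log r)$. For line codes with $q$ even, Corollary 7 extends this to $t\le r^{1/\log\log(r+1)}$. Construction 2 shows that this exponent cannot in general be raised by more than a factor $(1+o(1))\log\log\log r$.

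## III. The Optimal Choice of Partitions for Line Codes

Let $R_m(q)$ be the rate of the binary code whose checks are all the lines of $\mathbb F_q^m$. It is a line code with availability $(q^m-1)/(q-1)$.

Write $u\preceq d$ if every binary digit of $u$ is at most the corresponding digit of $d$. Call $d$ *free* if no positive multiple $u$ of $q-1$ satisfies $u\preceq d$. It is known that $R_m(q)$ is the fraction of free integers in $[0,q^m)$; see [6]. The next proof recovers this fact and bounds the rate for every other set of directions.

**Theorem 8.** *Let $q$ be even and $t\ge(q^m-1)/(q-1)$. For every $N$ and every set of $t$ directions in $\mathbb F_q^N$, the line code satisfies*
$$\frac kn\le R_m(q).\tag{8}$$
*Equality holds for the set of all directions in an $m$-dimensional subspace.*

*Proof.* Identify $\mathbb F_q^N$ with the field $\mathbb F_{q^N}$, and let $v_1,\dots,v_t$ represent the directions. The elements $v_i^{q-1}$ are distinct and nonzero. Over $K$, the code is a space $\mathcal C$ of polynomials of degree less than $q^N$, so $k$ is the number of degrees that occur in $\mathcal C$.

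Let $f\in\mathcal C$ have degree $d$. We show that $j(q-1)\preceq d$ is impossible for $1\le j\le t$.

Write $f(X+y)=\sum_hf_h(X)y^h$. The left side lies in $\mathcal C$ for every $y\in\mathbb F_{q^N}$, so interpolation in $y$ gives $f_h\in\mathcal C$. If $j(q-1)\preceq d$, Lucas' theorem shows that $g=f_{d-j(q-1)}$ has degree exactly $j(q-1)$. Write $g=\sum_ug_uX^u$. The check on the line $\mathbb F_qv_i$ reads
$$0=\sum_{\lambda\in\mathbb F_q}g(\lambda v_i)=\sum_{l=1}^jg_{l(q-1)}\big(v_i^{q-1}\big)^l.$$
So a polynomial of degree $j\le t$ vanishes at zero and at $t$ other points, a contradiction.

By the assumption on $t$, the excluded integers $j(q-1)$ include all positive multiples of $q-1$ below $q^m$. Hence $d\bmod q^m$ is free, and $k/n$ is at most the fraction of free integers in $[0,q^m)$.

Now let $N=m$ and let $d<q^m$ be free. Expanding by Lucas' theorem gives $\sum_{\lambda\in\mathbb F_q}(x+\lambda v)^d=0$ for all $x,v$. So $X^d$ satisfies every line check, and the fraction above equals $R_m(q)$.

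For $N>m$, the directions of an $m$-dimensional subspace give a direct sum of copies of this code, which has the same rate. $\blacksquare$

**Corollary 9.** *Fix $0<\epsilon<1$. Let $q\to\infty$ through powers of two, and put $m_0=\log\log q/\log\log\log q$. If $t\ge q^{(1+\epsilon)m_0}$, every line code with $r+1=q$ and availability $t$ has rate $o(1)$. If $t\le q^{(1-\epsilon)m_0}$, some such code has rate $1-o(1)$.*

*Proof.* We use two elementary estimates, valid for $m\ge2$:
$$R_m(2^a)\le m^22^{-m}+a(72/m)^m,\tag{9}$$
$$1-R_m(2^a)\le\exp\Big(-(2m)^{-m}\big\lfloor a/\lceil\log m\rceil\big\rfloor\Big).\tag{10}$$
The second follows the argument of [6]. Precise asymptotics for fixed $m$ are given in [7].

Let $d$ be uniform in $[0,q^m)$. For $0\le h<a$, let $n_h$ count the digits 1 of $d$ in positions congruent to $h$ modulo $a$. The $n_h$ are independent and binomial with parameters $(m,1/2)$. Modulo $q-1$, the integers $u\preceq d$ are the sums $\sum_hu_h2^h$ with $0\le u_h\le n_h$.

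For (9), suppose that $\sum_{i\le h}n_i2^i\ge2^{h+1}-1$ for every $h<a$. By induction on $h$, the sums using positions up to $h$ fill the interval $[0,\sum_{i\le h}n_i2^i]$. So $q-1$ is one of the sums, and $d$ is not free.

If the condition fails at $h$, then $n_{h-i}<2^{i+1}$ for $0\le i\le h$. Put $\ell=\lfloor\log m\rfloor$. Failure at some $h<\ell$ has probability at most $\ell(m+1)2^{-m}\le m^22^{-m}$. Failure at a given $h\ge\ell$ has probability at most
$$\prod_{u=2,4,\dots,2^\ell}2^{-m}\Big(\frac{3m}u\Big)^u\le2^{-m\ell}\prod_{i\ge0}(3\cdot2^i)^{m2^{-i}}=2^{-m\ell}\,36^m\le(72/m)^m.$$
This proves (9).

For (10), put $\ell=\lceil\log m\rceil$, and suppose that $\ell$ consecutive $n_h$ vanish. Multiplication by a power of two modulo $q-1$ rotates them to the top positions. It takes each nonzero $u\preceq d$ to a residue in $[1,m(2^{a-\ell}-1)]\subseteq[1,q-2]$, so $d$ is free. Each of $\lfloor a/\ell\rfloor$ disjoint blocks vanishes independently with probability $2^{-m\ell}\ge(2m)^{-m}$. This proves (10).

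For the first assertion, apply (8) and (9) with $m=\lfloor(1+\epsilon)m_0\rfloor$. Here $(m/72)^m=a^{1+\epsilon+o(1)}$.

For the second, choose any $t$ directions in $\mathbb F_q^m$ with $m=\lceil(1-\epsilon)m_0\rceil+1$. The rate is at least $R_m(q)$, and (10) applies with $(2m)^m=a^{1-\epsilon+o(1)}$. $\blacksquare$

**Remark 3 (Tightness of the bound).** Bounds (1) and (2) allow rate $1-o(1)$ for all $t=2^{o(r)}$. For line codes with $q$ even, the true threshold is $t=r^{(1+o(1))\log\log r/\log\log\log r}$.

## IV. Constructions

### A. Optimal Maps for Fixed $t$

**Construction 1.** Let $t\ge3$, $b=\lceil\log(t-1)\rceil$ and $e\ge2b$. Write $e=\nu b+b'$ with $b\le b'<2b$.

Since $t\le2^b+1$, there are $t$ pairwise linearly independent forms $\ell_i(x,y)=\alpha_ix+\beta_iy$ on $\mathbb F_{2^b}^2$. Choose such forms $\ell_i'$ on $\mathbb F_{2^{b'}}^2$ as well. On $G=\mathbb F_{2^{b'}}^2\times(\mathbb F_{2^b}^2)^\nu\cong\mathbb F_2^{2e}$, define
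$$A_i(v_0,v_1,\dots,v_\nu)=\big(\ell_i'(v_0),\ell_i(v_1),\dots,\ell_i(v_\nu)\big).$$
These maps give a coset code built over $\mathbb F_2$, with $r+1=2^e$ and $n=(r+1)^2$.

We count its redundant checks. The $t-1$ equations
$$\sum_{i=1}^t\gamma_i\alpha_i^j\beta_i^{t-2-j}=0,\qquad0\le j\le t-2,$$
have a nonzero solution $\gamma$. For each $(t-2)$-subset $J\subseteq\{1,\dots,\nu\}$ and each $0\le h<b$, it follows that
$$\sum_{i=1}^t\Big(\gamma_i\prod_{j\in J}\ell_i(v_j)\Big)^{2^h}=0\quad\text{on }G.$$
The $i$-th term is a function of $A_iv$, so this identity is a dependency among the rows of $H$.

Fix $i$ with $\gamma_i\ne0$. As $(J,h)$ varies, the $i$-th terms are nonzero multiples of distinct reduced monomials in the coordinates of $A_iv$. The dependencies are therefore linearly independent. Their number is
$$b\binom\nu{t-2}=c_te^{t-2}+O_t(e^{t-3}).$$
This completes the proof of Theorem 3.

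### B. Directions from a Subfield

**Construction 2.** Let $t=2^w$ and $q=t^m$. In $\mathbb F_q^2$, use the lines $y+\lambda x=c$ with $\lambda\in\mathbb F_t$ and $c\in\mathbb F_q$. For $m=2$ this is essentially the choice made in [8].

We bound the rank by transposing, as in [1]. The rows of $H$ are indexed by $(\lambda,c)\in\mathbb F_t\times\mathbb F_q\cong\mathbb F_t^{m+1}$. Column $(x,y)$ is the indicator of $\{(\lambda,y+\lambda x):\lambda\in\mathbb F_t\}$, which is a line of $\mathbb F_t^{m+1}$. Hence $\operatorname{rank}H\le tq\,(1-R_{m+1}(t))$, and
$$1-\frac kn\le\frac t{r+1}\big(1-R_{m+1}(t)\big).\tag{11}$$

For fixed $m\ge2$ and large $t$, (10) and (11) give redundancy at most $t^{1-\delta_m}/(r+1)$ with $\delta_m=m^{-O(m)}$. So the exponent of $t$ in (6) cannot be raised to 1.

Now fix $0<\epsilon<1$, let $w\to\infty$, and take $m=\lfloor(1-\epsilon)\log w/\log\log w\rfloor$. By (10) and (11) the redundancy is $o(t/r)$. Since $\log\log q\sim\log w$, the availability is
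$$t=q^{1/m}=q^{\left(\frac1{1-\epsilon}+o(1)\right)\log\log\log q/\log\log q}.$$
This proves the claim in Remark 2. It also shows that no strengthening of (2) can force redundancy $\Omega(t/r)$ throughout this range.

Several cases remain open. Theorem 4 gives only the trivial bound when $q<t$, and its range differs from that of Construction 2 by a factor $\log\log\log q$ in the exponent. The results do not cover partitions built from arbitrary Latin squares. We also do not know whether the order of the excess in (3) is optimal, for every $t$, among all codes with strict availability.
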